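\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{\bf The minimal Ger\v{s}gorin set for singular values:\\
an exact formula for matrices and hardness\\ for rectangular tensors of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine the set of all positive singular values of the matrices that lie within prescribed blockwise spectral-norm distances of a given block diagonal matrix. Entrywise bounds around a diagonal matrix are a special case, so this is the counterpart for singular values of Varga's minimal Ger\v{s}gorin set. The set is a finite union of intervals with explicit variational endpoints. It is the same over the real and the complex field, and membership can be tested to any prescribed accuracy in polynomial time. For real rectangular tensors of any order $(p,q)$, with prescribed diagonal and bounded off-diagonal entries, we characterize the possible H-singular values by $S$-type inequalities on the eigenvectors. For every fixed $(p,q)$ with $p+q\ge3$, the membership problem is NP-hard, even if the bounds may be relaxed by an arbitrary constant factor.

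\medskip
\noindent{\bf Keywords}: rectangular tensor; singular value; inclusion set; minimal Ger\v{s}gorin set; NP-hardness

\noindent{\bf AMS Subject Classification}: 15A18; 15A42; 15A69; 68Q17.

\section{Introduction}

Let $p,q,m,n$ be positive integers and $l=p+q$. A rectangular tensor of order $(p,q)$ and dimension $m\times n$ is an array $\cA=(a_{i_1\cdots i_pj_1\cdots j_q})$ whose first $p$ indices run from $1$ to $m$ and whose last $q$ indices run from $1$ to $n$. The real ones form the space $\R^{[p,q;m,n]}$. Following Chang, Qi and Zhou \cite{CQZ}, a number $\lambda\in\C$ is a \emph{singular value} of $\cA$ if some nonzero $x\in\C^m$ and $y\in\C^n$ satisfy the row and column equations
\begin{equation}\label{eq:def}
\begin{aligned}
(\cA x^{p-1}y^q)_i&:=\sum a_{ii_2\cdots i_pj_1\cdots j_q}\,x_{i_2}\cdots x_{i_p}y_{j_1}\cdots y_{j_q}=\lambda x_i^{l-1},\\
(\cA x^{p}y^{q-1})_j&:=\sum a_{i_1\cdots i_pjj_2\cdots j_q}\,x_{i_1}\cdots x_{i_p}y_{j_2}\cdots y_{j_q}=\lambda y_j^{l-1}
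\end{aligned}
\end{equation}
for all $i$ and $j$. It is an \emph{H-singular value} if $\lambda,x,y$ can be taken real. When $p=q=1$ and $\cA$ is real, the nonzero values of $\lambda$ are the ordinary positive singular values of the matrix and their negatives. For matrices, real or complex, we always use the ordinary singular values $\sigma_1\ge\sigma_2\ge\cdots$.

Many authors have looked for sets that contain all singular values and can be read off from the entries. For matrices the basic result is the following.

\begin{thm}[Qi \cite{Qi}]\label{th:qi}
Let $A\in\C^{n\times n}$ and $s_i=\max\{\sum_{j\ne i}|a_{ij}|,\sum_{j\ne i}|a_{ji}|\}$. Every singular value of $A$ lies in $\bigcup_i[\,|a_{ii}|-s_i,\ |a_{ii}|+s_i\,]$.
\end{thm}

Refinements are given in \cite{Johnson,Li,Pang,CT}, among other places. For rectangular tensors, inclusion sets appear in \cite{ZL,Yao,Sang1,Sang2}. In particular, Sang \cite{Sang2} splits the indices into a set $S$ and its complement and obtains, for $m=n$, a disc $\Psi^S(\cA)$ centred at the origin that is contained in the earlier set of \cite{Sang1}.

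It is natural to ask where this sequence of improvements ends. For $K\ge1$, let $\Omega_K(\cA)$ be the class of complex tensors $\cB$ such that $b_{i\cdots i}=a_{i\cdots i}$ for $i\le\min\{m,n\}$ and $|b|\le K|a|$ at every other position. Put $\Omega(\cA)=\Omega_1(\cA)$. An inclusion set that uses only the diagonal of $\cA$ and upper bounds for the moduli of the other entries must contain the singular values of all real members of $\Omega(\cA)$. So the problem is to find the union of these singular values. For eigenvalues of matrices the answer is classical.

\begin{thm}[Varga \cite{Varga}]\label{th:varga}
Let $A\in\C^{n\times n}$. The set of eigenvalues of the members of $\Omega(A)$ is the intersection of the Ger\v{s}gorin sets of $X^{-1}AX$ over all positive diagonal matrices $X$. Each of its boundary points is an eigenvalue of a member with $|b_{ij}|=|a_{ij}|$ for all $i,j$.
\end{thm}

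We know of no corresponding theorem for singular values, even for matrices. Varga's argument chooses the entries of each row separately. In \eqref{eq:def} every entry occurs in both a row equation and a column equation, so that is no longer possible. For interval matrices with a general midpoint, already the detection of a singular member is NP-hard \cite{PR}. The survey \cite{Hladik} lists special classes for which the extreme singular values can be computed. For two diagonal blocks, gap-dependent perturbation bounds for singular values are given in \cite{LL,ZhL}.

In this paper we solve the problem for matrices and show what happens in higher order.
\begin{itemize}
\item For $p=q=1$, Theorem~\ref{th:main} gives the exact set of positive singular values. It covers rectangular matrices and arbitrary block partitions, in the spirit of \cite{FV}. Theorem~\ref{th:alg} gives a polynomial-time membership test with any prescribed accuracy.
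\item For all $(p,q)$, Theorem~\ref{th:cut} shows that the $S$-type inequalities for all pairs of index sets, together with a condition at zero coordinates, describe exactly the H-singular values of the real members of $\Omega(\cA)$.
\item For $p+q\ge3$, Theorem~\ref{th:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no inclusion set with a polynomial-time membership test is sharp, even up to a constant factor in the off-diagonal entries.
\end{itemize}

The bounds for the largest and the smallest singular value in Theorem~\ref{th:main} are the classical comparison bounds; see \cite{HJ}. The new content is the location of the interior gaps and the proof that there are no others. That proof uses a familiar idea from indefinite inner product spaces: negative subspaces form a convex family when they are written as graphs along a positive subspace.

\section{Main results}

We first fix the notation for matrices. Let $\F$ be $\R$ or $\C$, and let $\|\cdot\|$ be the Euclidean or spectral norm. Divide the $m$ rows into classes and the $n$ columns into classes, both labelled by the same finite set. Empty classes are allowed. Write $x_I$, $y_J$ and $B_{IJ}$ for the corresponding subvectors and blocks. Let $D\in\F^{m\times n}$ satisfy $D_{IJ}=0$ for $I\ne J$, and let $E=(e_{IJ})$ be nonnegative. Define
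\begin{align*}
\Omega_\F(D,E)&=\{B\in\F^{m\times n}:\ \|B_{IJ}-D_{IJ}\|\le e_{IJ}\ \text{for all }I,J\},\\
\Sigma_\F(D,E)&=\{\sigma>0:\ \sigma\text{ is a singular value of some }B\in\Omega_\F(D,E)\}.
\end{align*}
The class $\Omega(A)$ is obtained by taking classes with at most one element, $e_{ii}=0$ and $e_{ij}=|a_{ij}|$ for $i\ne j$.

Apply a singular value decomposition to each diagonal block and renumber the rows and columns. We may then assume that $D$ has entries $a_1\ge\cdots\ge a_\nu>0$ in positions $(1,1),\dots,(\nu,\nu)$ and zeros elsewhere. For $i\le\nu$, row $i$ and column $i$ belong to classes with the same label $I(i)$.

For $1\le k\le\nu$, put
\[
P_k=\{I(i):i\le k\},\qquad \alpha_I=\min\{a_i:i\le k,\ I(i)=I\},\qquad
M_k=(\alpha_I\delta_{IJ}-e_{IJ})_{I,J\in P_k}.
\]
Let $L_k$ be the smallest singular value of $M_k$ if $M_k$ is a nonsingular M-matrix, and let $L_k=0$ otherwise. Put $L_0=\infty$ and $L_{\nu+1}=0$.

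For $0\le k\le\nu$, let $D_k$ be $D$ with $a_1,\dots,a_k$ replaced by their negatives, and put
\[
F_k(x,y)=x^{\mathrm T}D_ky+\sum_{I,J}e_{IJ}\|x_I\|\,\|y_J\|.
\]
For $\theta\in[0,\pi/2]^k$, let $V_\theta$ be the cone of nonnegative $(x,y)\in\R^m\times\R^n$ with $x_i\sin\theta_i=y_i\cos\theta_i$ for $i\le k$. Define
\begin{equation}\label{eq:U}
U_k=\min_{\theta}\ \max\{2F_k(x,y):\ (x,y)\in V_\theta,\ \|x\|^2+\|y\|^2=1\}.
\end{equation}
The inner maximum is continuous in $\theta$, as one sees by writing $(x_i,y_i)=w_i(\cos\theta_i,\sin\theta_i)$. Since $F_{k+1}\le F_k$ on nonnegative vectors, and a further angle only shrinks the cone, $U_0\ge U_1\ge\cdots\ge U_\nu$.

Finally, for $\sigma>0$ let
\[
Q_B(x,y)=2\operatorname{Re}x^*By-\sigma(\|x\|^2+\|y\|^2).
\]
Inequalities between vectors are meant entrywise, and $\mathbf 1$ is the all-ones vector.

\begin{lem}\label{lem:L}
Let $1\le k\le\nu$ and $\sigma>0$. The following are equivalent.
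\begin{enumerate}
\item[(i)] $\sigma<L_k$.
\item[(ii)] The system $M_kv-\sigma u=\mathbf 1$, $M_k^{\mathrm T}u-\sigma v=\mathbf 1$ has a unique solution, and it is positive.
\item[(iii)] There are positive vectors $u,v$ with $M_kv>\sigma u$ and $M_k^{\mathrm T}u>\sigma v$.
\end{enumerate}
If $u,v$ are as in (iii), then for every $B\in\Omega_\C(D,E)$ the form $Q_B$ is positive definite on the $k$-dimensional space
\[
W_+=\{(x,y):\ x_i=u_{I(i)}z_i,\ y_i=v_{I(i)}z_i\ (i\le k),\ \text{all other coordinates }0,\ z\in\C^k\}.
\]
Moreover, $L_1\ge L_2\ge\cdots\ge L_{\nu+1}$.
\end{lem}

\begin{proof}
Write $M=M_k$. When $M$ is a nonsingular M-matrix, the matrix
\[
N=\begin{pmatrix}0&M^{-\mathrm T}\\ M^{-1}&0\end{pmatrix}
\]
is symmetric and nonnegative, with spectral radius $1/L_k$. Under (i), the system in (ii) reads
\[
(u,v)=\sigma N(u,v)+(M^{-\mathrm T}\mathbf 1,M^{-1}\mathbf 1),
\]
and the Neumann series gives its unique solution, which is positive. Clearly (ii) implies (iii). Under (iii) we have $Mv>0$, so $M$ is a nonsingular M-matrix. Also $\sigma N(u,v)<(u,v)$, which gives (i).

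For $(x,y)\in W_+$, let $\zeta_I^2$ be the sum of $|z_i|^2$ over $i\le k$ with $I(i)=I$. Using $2\zeta_I\zeta_J\le\zeta_I^2+\zeta_J^2$, we get
\begin{align*}
Q_B(x,y)&\ge\sum_{I\in P_k}\bigl(2\alpha_Iu_Iv_I-\sigma u_I^2-\sigma v_I^2\bigr)\zeta_I^2
-2\sum_{I,J\in P_k}e_{IJ}u_Iv_J\zeta_I\zeta_J\\
&\ge\sum_{I\in P_k}\bigl(u_I(Mv-\sigma u)_I+v_I(M^{\mathrm T}u-\sigma v)_I\bigr)\zeta_I^2 .
\end{align*}
This is positive for $z\ne0$.

If $1\le j<k$, the restrictions of $u,v$ to $P_j$ satisfy (iii) for $M_j$, because the numbers $\alpha_I$ do not decrease and nonpositive terms are dropped. Hence $L_j\ge L_k$.
\end{proof}

\begin{thm}\label{th:main}
Let $D$ and $E$ be as above.
\begin{enumerate}
\item[(a)] Every $B\in\Omega_\C(D,E)$ satisfies $L_k\le\sigma_k(B)\le U_{k-1}$ for $1\le k\le\min\{\nu+1,m,n\}$.
\item[(b)] The sets $\Sigma_\R(D,E)$ and $\Sigma_\C(D,E)$ are both equal to
\[
\Sigma=(0,\infty)\cap\bigcup_{k=1}^{\nu+1}[L_k,U_{k-1}].
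\]
If $\sigma>0$ differs from all $a_i$, and exactly $k$ of the $a_i$ exceed it, then $\sigma\notin\Sigma$ if and only if $U_k<\sigma<L_k$.
\item[(c)] If $1\le k\le\nu$, $k<\min\{m,n\}$ and $U_k<L_k$, then over either field
\[
\min_{B\in\Omega_\F(D,E)}\sigma_k(B)=L_k,\qquad \max_{B\in\Omega_\F(D,E)}\sigma_{k+1}(B)=U_k .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) For $k\le\min\{m,n\}$, the number $\sigma_k(B)$ is the $k$th largest eigenvalue of the Hermitian form $2\operatorname{Re}x^*By$. By Lemma~\ref{lem:L} and the Courant--Fischer theorem, $\sigma_k(B)>\sigma$ whenever $0<\sigma<L_k$. This gives the lower bound.

For the upper bound, take $\theta\in[0,\pi/2]^{k-1}$. The equations $x_i\sin\theta_i=-y_i\cos\theta_i$, $i<k$, define a subspace of $\C^m\times\C^n$ of codimension $k-1$. On it we have $\bar x_iy_i=-|x_i||y_i|$ for $i<k$. Hence $(|x|,|y|)\in V_\theta$ and $\operatorname{Re}x^*By\le F_{k-1}(|x|,|y|)$. The Courant--Fischer theorem gives $\sigma_k(B)\le U_{k-1}$.

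(b) Part (a) gives $\Sigma_\R\subseteq\Sigma_\C\subseteq\Sigma$; here a singular value with index above $\nu+1$ is at most $\sigma_{\nu+1}(B)\le U_\nu$. By the monotonicity of the two sequences, a number with $U_k<\sigma<L_k$ does not lie in $\Sigma$.

Now let $\sigma>0$ and $\sigma\notin\Sigma_\R$. Since $D$ belongs to the class, $\sigma$ differs from all $a_i$. Let $k$ of them exceed $\sigma$. It remains to prove that $U_k<\sigma<L_k$. We do this in four steps.

\smallskip
\emph{Step 1: $\sigma<L_k$.} We may assume $k\ge1$. For $I\in P_k$, choose $i(I)\le k$ in class $I$ with $a_{i(I)}=\alpha_I$. For $\tau\in[0,1]$, subtract $\tau e_{IJ}$ from the entry $(i(I),i(J))$ of $D$, for all $I,J\in P_k$. The result belongs to $\Omega_\R(D,E)$. Up to permutations, it has the direct summand
\[
M(\tau)=(\alpha_I\delta_{IJ}-\tau e_{IJ})_{I,J\in P_k}.
\]
The smallest singular value of $M(\tau)$ equals $a_k>\sigma$ at $\tau=0$ and never equals $\sigma$. So it exceeds $\sigma$ on all of $[0,1]$. In particular $M(\tau)$ is always nonsingular, so the Perron root of $(e_{IJ}/\alpha_I)_{I,J\in P_k}$ is less than $1$. Thus $M_k=M(1)$ is a nonsingular M-matrix and $L_k>\sigma$.

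\smallskip
\emph{Step 2: a concave--convex function.} Take $u,v$ from Lemma~\ref{lem:L}; they are not needed if $k=0$. Let $w\in\R_+^{m+n-k}$ list numbers $w_1,\dots,w_k$ together with the coordinates $x_i$ and $y_j$ for $i,j>k$. For $t\in[0,1]^k$, complete $(x,y)$ by
\begin{equation}\label{eq:param}
x_i=w_iu_{I(i)}t_i,\qquad y_i=w_iv_{I(i)}(1-t_i)\qquad(i\le k).
\end{equation}
For fixed $t$, these vectors fill one of the cones $V_\theta$, and every $V_\theta$ arises in this way. For $\tau\in[0,1]$, define
\[
\varphi_\tau(x,y)=x^{\mathrm T}D_ky+\tau\sum_{I,J}e_{IJ}\|x_I\|\|y_J\|-\frac\sigma2(\|x\|^2+\|y\|^2),
\qquad G_\tau(w,t)=2\varphi_\tau(x,y).
\]

For fixed $t$, the function $G_\tau$ is \emph{concave in the squares of the coordinates of $w$}. Indeed, $\|x_I\|^2$, $\|y_J\|^2$ and the products $x_iy_i$ with $i\le k$ are linear in these squares. Every other term is a nonnegative multiple of the geometric mean of two nonnegative linear functions of the squares.

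For fixed $w$, the function $G_\tau$ is \emph{convex in $t$}. To see this, let $\tilde y$ be $y$ with the signs of its first $k$ coordinates changed. The blocks of $B-D$ can be chosen independently, so
\[
G_\tau(w,t)=\max\{Q_B(x,\tilde y):\ B\in\Omega_\R(D,\tau E)\}.
\]
By \eqref{eq:param}, the map $t\mapsto(x,\tilde y)$ is affine, and its linear part takes values in $W_+$. Each $Q_B$ is positive definite on $W_+$, so $G_\tau$ is a maximum of convex quadratic functions of $t$.

Put
\[
\mu(\tau)=\min_t\max_{\|w\|=1}G_\tau(w,t).
\]
This function is continuous, and $\mu(0)<0$ because $a_i<\sigma$ for $i>k$. If $\mu(1)<0$, then $U_k<\sigma$ and we are done. Suppose instead that $\mu(\tau)=0$ for some $\tau\in(0,1]$. The squares of the coordinates of a unit vector range over a simplex. Hence the minimax theorem for continuous concave--convex functions on compact convex sets \cite{Sion} gives a saddle point $(w,t)$ with $\|w\|=1$. By homogeneity,
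\begin{equation}\label{eq:saddle}
G_\tau(w',t)\le0=G_\tau(w,t)\le G_\tau(w,t')\qquad\text{for all }w'\ge0,\ t'\in[0,1]^k .
\end{equation}
From this point on, $(x,y)\ne0$ is the vector given by $(w,t)$.

\smallskip
\emph{Step 3: first-order conditions.} Put
\[
r_I=\tau\sum_Je_{IJ}\|y_J\|,\qquad c_J=\tau\sum_Ie_{IJ}\|x_I\|.
\]
We claim that there are real vectors $\xi_I,\eta_J$ of norm at most $1$ with
\begin{equation}\label{eq:kkt}
\begin{aligned}
\xi_I^{\mathrm T}x_I&=\|x_I\|,&\qquad (\sigma x-D_ky)_I&=r_I\xi_I,\\
\eta_J^{\mathrm T}y_J&=\|y_J\|,&\qquad (\sigma y-D_k^{\mathrm T}x)_J&=c_J\eta_J .
\end{aligned}
\end{equation}
By symmetry it suffices to construct $\xi_I$. Moving $x_I$ in a direction $h$ contributes
\begin{equation}\label{eq:der}
h^{\mathrm T}(D_ky-\sigma x)_I+
\begin{cases}r_I\,h^{\mathrm T}x_I/\|x_I\|,&x_I\ne0,\\ r_I\|h\|,&x_I=0\end{cases}
\end{equation}
to the one-sided derivative of $\varphi_\tau$. The contributions of the different blocks of $x$ and $y$ add.

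First we show that
\begin{equation}\label{eq:pos}
\partial\varphi_\tau/\partial x_i=0\ \text{ if }x_i>0,\qquad
\partial\varphi_\tau/\partial y_i=0\ \text{ if }y_i>0 .
\end{equation}
Let $x_i>0$. If $i>k$, or if $i\le k$ and $y_i=0$, then varying one positive coordinate of $w$ changes only $x_i$, and \eqref{eq:saddle} applies. If $i\le k$ and $y_i>0$, then $w_i>0$ and $0<t_i<1$. The derivatives with respect to both $w_i$ and $t_i$ vanish by \eqref{eq:saddle}. The map $(w_i,t_i)\mapsto(x_i,y_i)$ has Jacobian $-w_iu_{I(i)}v_{I(i)}\ne0$, so both partial derivatives vanish. The case $y_i>0$ is symmetric.

Next let $Z$ be the set of rows $i$ of class $I$ with $x_i=0$ and $(D_ky)_i\ne0$. Put
\[
\beta=\Bigl(\sum_{i\in Z}a_i^2y_i^2\Bigr)^{1/2}.
\]
If some $i\in Z$ had $i>k$, then increasing $x_i$ would increase $\varphi_\tau$ at a rate of at least $a_iy_i>0$, contrary to \eqref{eq:saddle}. So every $i\in Z$ has $i\le k$, $w_i>0$ and $t_i=0$.

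Increase these $t_i$ simultaneously, at rates that make $x_i$ grow at the rate $a_iy_i$. By \eqref{eq:pos}, the accompanying changes of the $y_i$ have no first-order effect. By \eqref{eq:der}, the derivative of $\varphi_\tau$ is $-\beta^2$ if $x_I\ne0$, and $-\beta^2+r_I\beta$ if $x_I=0$. It is nonnegative by \eqref{eq:saddle}. There are therefore two cases.
\begin{itemize}
\item If $x_I\ne0$, then $Z$ is empty. Together with \eqref{eq:pos}, this shows that $\xi_I=x_I/\|x_I\|$ satisfies \eqref{eq:kkt}.
\item If $x_I=0$, then $\|(D_ky)_I\|=\beta\le r_I$. Take $\xi_I=-(D_ky)_I/r_I$, or $\xi_I=0$ if $r_I=0$.
\end{itemize}
This proves the claim.

\smallskip
\emph{Step 4: a member with singular value $\sigma$.} Define $\tilde B$ by
\[
\tilde B_{IJ}=(D_k)_{IJ}+\tau e_{IJ}\,\xi_I\eta_J^{\mathrm T}.
\]
By \eqref{eq:kkt}, $\tilde By=\sigma x$ and $\tilde B^{\mathrm T}x=\sigma y$. So $\sigma$ is a singular value of $\tilde B$. Changing the signs of the first $k$ columns preserves the singular values and turns $\tilde B$ into a member of $\Omega_\R(D,E)$. This contradicts $\sigma\notin\Sigma_\R$. Hence $\mu(1)<0$, and (b) is proved.

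\smallskip
(c) Applying (a) to $D$ gives $L_k\le U_{k-1}$ and $0\le L_{k+1}\le U_k$. So $L_k$ is positive, and by (b) it equals $\sigma_j(B)$ for some real member $B$. Since $\sigma_{k+1}(B)\le U_k<L_k$, we have $j\le k$. Hence $\sigma_k(B)\le L_k$, and equality holds by (a). If $U_k>0$, the same argument shows that $U_k=\sigma_{k+1}(B)$ for some real member $B$. If $U_k=0$, the second assertion follows from (a).
\end{proof}

For entrywise bounds, the theorem can be written as a family of scaled row and column tests, as in Theorem~\ref{th:varga}.

\begin{cor}\label{cor:scalar}
Let $D=\operatorname{diag}(a_1,\dots,a_n)$ with $a_i\ge0$, and let $E$ be a nonnegative $n\times n$ matrix. Let $\sigma>0$ differ from all $a_i$, and put $P=\{i:a_i>\sigma\}$. No matrix $B$ with $|B-D|\le E$ has the singular value $\sigma$ if and only if there are positive vectors $u,v\in\R^P$ and $x,y\in\R^n$ such that
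\begin{gather*}
a_iv_i-\sum_{j\in P}e_{ij}v_j>\sigma u_i,\qquad a_iu_i-\sum_{j\in P}e_{ji}u_j>\sigma v_i\qquad(i\in P),\\
a_iy_i+(Ey)_i<\sigma x_i,\qquad a_ix_i+(E^{\mathrm T}x)_i<\sigma y_i\qquad(i\notin P),\\
x_i(Ey)_i+y_i(E^{\mathrm T}x)_i<2a_ix_iy_i+\sigma(x_i^2+y_i^2)\qquad(i\in P).
\end{gather*}
\end{cor}

\begin{proof}
Let $k=|P|$. By Lemma~\ref{lem:L}, the first line is solvable exactly when $\sigma<L_k$.

Use the coordinates $w$ on $V_\theta$ with $(x_i,y_i)=w_i(\cos\theta_i,\sin\theta_i)$ for $i\in P$. Then $2F_k$ is a quadratic form $w^{\mathrm T}H_\theta w$, and the symmetric matrix $H_\theta$ has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, the inner maximum in \eqref{eq:U} is less than $\sigma$ exactly when $H_\theta w<\sigma w$ for some $w>0$. By continuity we may restrict to $0<\theta_i<\pi/2$. After the rows with $i\in P$ are multiplied by $w_i$, these inequalities are the last two lines. Now apply Theorem~\ref{th:main}(b).
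\end{proof}

\begin{remark}
Already the choice $u=v=\mathbf 1$, $x=y=\mathbf 1$ excludes every positive number that Theorem~\ref{th:qi} excludes. For $i\in P$, only the entries that join $i$ to other indices of $P$ are compared with the difference $a_i-\sigma$. The full row and column sums are compared with $a_i+\sigma$.
\end{remark}

The convexity found in Step 2 also makes the exact set computable.

\begin{thm}\label{th:alg}
Suppose that the partition, the rational numbers $a_i$ and $e_{IJ}$, and rational numbers $\sigma>\varepsilon>0$ are given. In time polynomial in the bit length of these data, one can output a true statement that is either ``$\sigma\notin\Sigma$'' or ``$\operatorname{dist}(\sigma,\Sigma)\le\varepsilon$''.
\end{thm}

\begin{proof}
If $\sigma$ equals some $a_i$, then $\sigma\in\Sigma$. Otherwise let $k$ of the $a_i$ exceed $\sigma$. If $k\ge1$, test condition (ii) of Lemma~\ref{lem:L} by rational linear algebra. If it fails, then $\sigma\in\Sigma$ by Theorem~\ref{th:main}(b). If it holds, we obtain $u,v$ of polynomial bit length.

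Let $\kappa=\min\{1,u_I^2/2,v_I^2/2:I\in P_k\}$. In \eqref{eq:param} we have $\|x\|^2+\|y\|^2\ge\kappa\|w\|^2$. Hence $U_k\le\sigma-\varepsilon$ implies $\mu(1)\le-\varepsilon\kappa$.

We use the following consequence of the ellipsoid method \cite[Section 4.3]{GLS}. The minimum of a convex function on a cube or simplex can be approximated within $\delta$ in time polynomial in the dimension and $\log(1/\delta)$, provided that the function has a bound of polynomial bit length and its values can be approximated in the same sense. Apply this to $-G_1(\cdot,t)$ on the simplex of squares, and then to the convex function $t\mapsto\max_wG_1(w,t)$ on $[0,1]^k$. This gives $\mu(1)$ within $\varepsilon\kappa/3$. So we can certify that $\mu(1)<0$ or that $\mu(1)>-\varepsilon\kappa$.

In the first case $U_k<\sigma<L_k$, so $\sigma\notin\Sigma$. In the second case $U_k>\sigma-\varepsilon>0$. Also $L_{k+1}\le\min\{\sigma,U_k\}$: this is trivial if $k=\nu$, and otherwise $L_{k+1}\le a_{k+1}\le U_k$ by Theorem~\ref{th:main}(a), while $a_{k+1}<\sigma$. So $\min\{\sigma,U_k\}$ lies in $\Sigma$ and is within $\varepsilon$ of $\sigma$.
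\end{proof}

We now turn to tensors of arbitrary order. Let $\mathcal D$ be the diagonal part of $\cA\in\R^{[p,q;m,n]}$, and let $\mathcal E=|\cA-\mathcal D|$. For real $\lambda,x,y$, put
\begin{gather*}
f_i=\lambda x_i^{l-1}-(\mathcal Dx^{p-1}y^q)_i,\qquad g_j=\lambda y_j^{l-1}-(\mathcal Dx^py^{q-1})_j,\\
c_{ij}=\sum e_{ii_2\cdots i_pjj_2\cdots j_q}\,|x_ix_{i_2}\cdots x_{i_p}y_jy_{j_2}\cdots y_{j_q}| .
\end{gather*}
The next result is an analogue of the Oettli--Prager theorem \cite{OP}. Because each entry occurs in two equations, subsets of indices take the place of single rows.

\begin{thm}\label{th:cut}
A real number $\lambda$ is an H-singular value of some real $\cB\in\Omega(\cA)$ if and only if there are nonzero real vectors $x,y$ with the following two properties.
\begin{enumerate}
\item[(i)] For all $S\subseteq\{1,\dots,m\}$ and $T\subseteq\{1,\dots,n\}$,
\[
\Bigl|\sum_{i\in S}x_if_i-\sum_{j\in T}y_jg_j\Bigr|\le\sum_{i\in S,\,j\notin T}c_{ij}+\sum_{i\notin S,\,j\in T}c_{ij}.
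\]
\item[(ii)] $|f_i|\le(\mathcal E|x|^{p-1}|y|^q)_i$ whenever $x_i=0$, and $|g_j|\le(\mathcal E|x|^p|y|^{q-1})_j$ whenever $y_j=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Call $(i_1,j_1)$ the leading pair of a position, and call $x_{i_1}\cdots x_{i_p}y_{j_1}\cdots y_{j_q}$ its monomial. Gale's theorem \cite{Gale} states that an undirected network has a flow with prescribed net outflows exactly when the net outflow of each vertex set is at most, in absolute value, the capacity of the edges leaving it. Apply this to the complete bipartite graph with capacities $c_{ij}$. It shows that (i) is equivalent to the existence of real numbers $z_{ij}$ with
\[
|z_{ij}|\le c_{ij},\qquad \sum_jz_{ij}=x_if_i,\qquad \sum_iz_{ij}=y_jg_j .
\]

Suppose that $\cB$ satisfies \eqref{eq:def}. Let $z_{ij}$ be the sum of entry times monomial over the off-diagonal positions with leading pair $(i,j)$. These numbers have the properties above, and (ii) follows from the triangle inequality.

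Conversely, let such $z_{ij}$ be given and assume (ii). Suppose that $x_iy_j\ne0$. At each off-diagonal position with leading pair $(i,j)$, take the entry of $\mathcal E$ multiplied by $z_{ij}/c_{ij}$ and by the sign of the monomial; take $0$ if $c_{ij}=0$. This satisfies every row equation with $x_i\ne0$ and every column equation with $y_j\ne0$. The remaining entries do not affect these equations.

An entry whose leading pair has $x_i=0$ and $y_j\ne0$ affects only row equation $i$. These entries account for the whole bound in (ii), so they can be chosen to satisfy that equation. The columns with $y_j=0$ are treated in the same way. Entries with $x_i=y_j=0$ affect no equation.
\end{proof}

For matrices, Theorem~\ref{th:alg} removes the need to search over $x$ and $y$. The next theorem shows that this cannot be done efficiently in any higher order, unless $\mathrm P=\mathrm{NP}$. Hillar and Lim \cite{HL} proved that deciding whether a number is a singular value of one given tensor is NP-hard. Here the off-diagonal entries are free within bounds, so a different reduction is needed.

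\begin{thm}\label{th:hard}
Fix $p,q$ with $p+q\ge3$, and fix $K\ge1$. From a 3-CNF formula one can construct in polynomial time a nonnegative rational tensor $\cA\in\R^{[p,q;n,n]}$ with the following properties.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $1$ is an H-singular value of a real member of $\Omega(\cA)$.
\item[(b)] If it is not, then no member of $\Omega_K(\cA)$ has a singular value $\lambda\in\C$ with $\frac12\le|\lambda|\le2$.
\end{enumerate}
\end{thm}

\begin{proof}
Exchanging rows and columns if necessary, assume $q\ge2$. Let the formula have $N$ variables and, after repeating some clauses, $2^d$ clauses. Let $t>0$ be a small rational number, to be chosen at the end.

Write $[i|j,k]$ for the position $(i,\dots,i,j,\dots,j,k)$, with $p$ copies of $i$ and $q-1$ copies of $j$. An entry $b$ in this position contributes
\[
b\,x_i^{p-1}y_j^{q-1}y_k\ \text{ to row equation }i,\qquad b\,x_i^py_j^{q-2}y_k\ \text{ to column equation }j,
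\]
and nothing to any other equation. So a gadget can use $y_k$ as an input without changing the equations of the index $k$. We build $\cA$ from gadgets around a distinguished index $0$. All entries not mentioned are zero.

For each gadget we give real solutions, to be used in (a), and bounds, to be used in (b). In (b) we divide $\cB$ by $\lambda$. Thus the bounds concern solutions of \eqref{eq:def} with $\lambda=1$, where the off-diagonal entries satisfy $|b|\le2K|a|$ and the diagonal entries satisfy $|a|/2\le|b|\le2|a|$. The letter $C$ denotes constants that depend only on $p,q,K$, and $t$ is smaller than a threshold that depends only on $p,q,K$.

\smallskip
\emph{Sum gate of gain $\gamma$.} Take a new index $c$ and put $\gamma$ at $[c|c,k]$ for each input $k$. The output is $y_c$. With $s=\sum_kb_ky_k$, the equations are
\[
x_c^{l-1}=s\,x_c^{p-1}y_c^{q-1},\qquad y_c^{l-1}=s\,x_c^py_c^{q-2}.
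\]
The equation of the coordinate with larger modulus gives
\[
\max\{|x_c|,|y_c|\}\le|s|\le C\gamma\sum_k|y_k|.
\]
Also, $x_c=y_c=s$ is always a solution. In particular the output can be made $0$, and it can be made $1$ if some input equals $1/\gamma$.

\smallskip
\emph{Product gate with inputs $k,k'$.} Take new indices $c,f$. Put $1$ at $[c|c,k]$ and $t^{p+1}$ at $[c|f,k']$. The output is that of a sum gate of gain $1/t$ with input $f$. Row equation $f$ gives $x_f=0$, and the other equations are
\begin{gather*}
x_c^{l-1}=x_c^{p-1}(b\,y_c^{q-1}y_k+b'y_f^{q-1}y_{k'}),\\
y_c^{l-1}=b\,x_c^py_c^{q-2}y_k,\qquad y_f^{l-1}=b'x_c^py_f^{q-2}y_{k'} .
\end{gather*}
As before, $\max\{|x_c|,|y_c|,|y_f|\}\le|by_k|+|b'y_{k'}|$. The last equation gives $|y_f|^{p+1}\le|b'||x_c|^p|y_{k'}|$. So the modulus of the output is at most
\begin{equation}\label{eq:and}
C\,(|y_k|+t|y_{k'}|)^{p/(p+1)}\,|y_{k'}|^{1/(p+1)} .
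\end{equation}
If $y_k=y_{k'}=1$, a real solution with output $1$ is
\[
x_c=1,\quad y_f=t,\quad y_c=(1-t^l)^{1/l},\quad b=y_c^{p+1},\quad b'=t^{p+1}.
\]

\smallskip
\emph{Variable gadget.} For each variable, take new indices $v,f$. Put $t^{-pq}$ on the diagonal at $v$, put $t^q$ at $[v|0,0]$, and put $t^p$ at $[v|f,f]$. The output for the positive literal is that of a sum gate of gain $t^{-p-1}$ with input $v$. The output for the negative literal is that of a sum gate of gain $t^{-2}$ with input $f$. Again $x_f=0$. With $h$ denoting the diagonal entry, the other equations are
\begin{gather*}
x_v^{l-1}=x_v^{p-1}(h\,y_v^q+b'y_f^q+b\,y_0^q),\\
y_v^{l-1}=h\,x_v^py_v^{q-1},\qquad y_f^{l-1}=b'x_v^py_f^{q-1}.
\end{gather*}
For $y_0=1$ and $h=t^{-pq}$, there are two real solutions:
\[
\begin{array}{llllll}
\text{true:}&x_v=t^{l+1},&y_v=t^{p+1},&y_f=0,&b'=0,&b=t^{q(l+1)}-t^q;\\
\text{false:}&x_v=t,&y_v=0,&y_f=t^2,&b'=t^p,&b=t^q-t^{p+2q}.
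\end{array}
\]
In each of them, the output of the satisfied literal can be made $1$.

We now bound an arbitrary solution. If $x_v=0$, then $y_v=y_f=0$. Otherwise
\[
x_v^q=h\,y_v^q+b'y_f^q+b\,y_0^q .
\]
Here $|y_f|\le Ct|x_v|$, so $|b'y_f^q|\le|x_v|^q/2$. If $y_v=0$, it follows that $|x_v|\le Ct|y_0|$. If $y_v\ne0$, then $y_v^p=hx_v^p$. Hence
\[
|hy_v^q|=|h|^{l/p}|x_v|^q\ge t^{-ql}|x_v|^q/C\ge3|x_v|^q,
\]
and so $|hy_v^q|\le2|by_0^q|$. This gives $|x_v|\le Ct^{l+1}|y_0|$ and $|y_v|\le Ct^{p+1}|y_0|$.

Call the variable true if $y_v\ne0$, and false otherwise. In all cases $|x_v|\le Ct|y_0|$, both outputs have modulus at most $C|y_0|$, and the output of the unsatisfied literal has modulus at most $Ct|y_0|$.

\smallskip
\emph{Assembly.} For each clause, feed the outputs of its literals to a sum gate of gain $1$. Combine the $2^d$ clause outputs by a complete binary tree of product gates, with final output $y_o$. Finally put $2$ at $[0|0,o]$. Let $b_v$ denote the entry at $[v|0,0]$. The equations of the index $0$ are
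\begin{equation}\label{eq:master}
x_0^{l-1}=b\,x_0^{p-1}y_0^{q-1}y_o,\qquad
y_0^{l-1}=b\,x_0^py_0^{q-2}y_o+\sum_vb_vx_v^py_0^{q-1}.
\end{equation}

Suppose that the formula is satisfiable. Set $y_0=1$ and use the real solutions above, so that $y_o=1$. The number $\delta=\sum_vb_vx_v^p$ satisfies $|\delta|\le Nt^l$. If $Nt^l\le\frac12$, then $x_0=(1-\delta)^{1/l}$ and $b=x_0^q\le2$ solve \eqref{eq:master}. This proves (a).

Suppose that the formula is not satisfiable, and consider a solution $(x,y)\ne0$. If $y_0=0$, the bounds above force every gadget to vanish, and \eqref{eq:master} gives $x_0=0$. So we may scale to $y_0=1$. All clause outputs have modulus at most $C$. Some clause is unsatisfied, so one of them has modulus at most $Ct$.

By \eqref{eq:and} and induction on $j$, there is a constant $C_1$, depending only on $p,q,K$, with the following property. At height $j$ of the tree all outputs have modulus at most $C_1^{j+1}$, and one of them has modulus at most $C_1^{j+1}t^{1/(p+1)^j}$. In particular
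\[
|y_o|\le C_1^{d+1}t^{1/(p+1)^d}.
\]
The first equation of \eqref{eq:master} gives $|x_0|^q\le C|y_o|$, and the second then gives
\[
1\le C|y_o|^{l/q}+CNt^l .
\]
Take $t=2^{-M}$ with $M=C_2(N+d+1)(p+1)^d$, where the integer $C_2$ is large in terms of $p,q,K$. Then the last inequality is false, and $Nt^l\le\frac12$. This proves (b). Since $2^d$ is less than twice the original number of clauses, $M$ and the size of $\cA$ are polynomial in the size of the formula.
\end{proof}

\begin{remark}
Fix $p+q\ge3$ and $K$. Suppose that a set $\Gamma(\cA)$ contains the H-singular values of all real members of $\Omega(\cA)$, and that each of its points is within $\frac12$ of a singular value of a member of $\Omega_K(\cA)$. By Theorem~\ref{th:hard}, it is NP-hard to decide whether $1\in\Gamma(\cA)$.
\end{remark}

We close with an example.

\begin{example}
Let
\[
A=\begin{pmatrix}6&3\\5&4\end{pmatrix},
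\]
so that $a_1=6$, $a_2=4$, $e_{12}=3$ and $e_{21}=5$. Theorem~\ref{th:qi} confines the singular values to $[0,11]$. The set $\Psi^S(A)$ of \cite{Sang2} with $S=\{1\}$ is the disc of radius $3+3\sqrt6\approx10.35$.

In Theorem~\ref{th:main} we have
\[
U_0=\sqrt{26}+\sqrt{17},\qquad L_1=6,\qquad L_2=\sqrt{26}-\sqrt{17}.
\]
Taking $\theta=(0,0)$ gives $U_2\le0$. For $k=1$, the angle $\theta_1=0$ gives $F_1=(3x_1+4x_2)y_2$, so $U_1\le5$. The member
\[
\begin{pmatrix}6&3\\-9/2&4\end{pmatrix}
\]
has orthogonal columns of lengths $15/2$ and $5$, so $U_1=5$. The exact set is therefore
\[
\Sigma=[\sqrt{26}-\sqrt{17},\,5]\cup[6,\,\sqrt{26}+\sqrt{17}]\approx[0.976,\,5]\cup[6,\,9.222].
\]

The gap $(5,6)$ persists however large $e_{21}$ is made. Moreover, no member with $|b_{12}|=3$ and $|b_{21}|=5$ has the singular value $5$. Its other singular value would be $\sqrt{61}$, whereas $|\det B|\le39<5\sqrt{61}$. So the second assertion of Theorem~\ref{th:varga} has no analogue for singular values.
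\end{example}

\section{Conclusion}

For matrices with a prescribed block diagonal part and bounds on the norms of the perturbing blocks, the positive singular values fill exactly the positive part of $\bigcup_k[L_k,U_{k-1}]$. No inclusion theorem based on these data can exclude a further positive number, and membership in this set can be tested to any accuracy in polynomial time. When the intervals overlap, the theorem determines their union but not the range of each individual $\sigma_k$.

For real rectangular tensors of any order, the $S$-type inequalities of Theorem~\ref{th:cut} describe the possible H-singular values exactly. From order three on, however, an inclusion set with a polynomial-time membership test cannot be sharp up to any constant factor, unless $\mathrm P=\mathrm{NP}$.

\end{document}
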